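\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{A Short Proof that Arm-sampling Rates under UCB are Asymptotically Deterministic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The way a bandit algorithm divides its samples between two arms depends on the gap between their means. Kalvit and Zeevi showed that under the canonical Upper Confidence Bound (UCB) policy this division has a deterministic limit, which they identified for ``large,'' ``small'' and ``moderate'' gaps. We prove their theorem in about a page, for the same algorithm and under the same hypotheses. The proof examines a single round of play, treats the three regimes together, and uses no probabilistic tool other than Hoeffding's inequality in its maximal form. It needs no law of the iterated logarithm or finite-time substitute for it, no regret bound, and no preliminary lower bound on the number of pulls. The same estimate covers $K$ arms and gives the correct $1/\sqrt{\log n}$ order of the fluctuations for two arms with a small or moderate gap.
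\end{abstract}

\section{Introduction}

\textbf{Background and motivation.} In the stochastic multi-armed bandit problem, a decision maker repeatedly chooses among arms with unknown reward distributions. The UCB policy \citep{auer} chooses the arm with the highest \emph{index}, which is its empirical mean plus an exploration bonus. Regret bounds show that a clearly inferior arm receives a vanishing share of $n$ pulls. They do not determine the shares when the gap between the means is $\mathcal{O}(\sqrt{(\log n)/n})$. These shares matter, since they determine the policy's worst-case regret and bear on the validity of classical inference from its data. The main theorem of \citet[Theorem~1]{kz} identifies their limits. Our purpose is to give a simpler proof of it.

\textbf{Previous work.} The original proof treats each gap regime separately. For large gaps it quotes a regret bound of \citet{ams}. For small and moderate gaps it first shows that both arms are pulled linearly often, using Hoeffding's inequality and the Borel--Cantelli lemma. A second pass then locates the limit by means of the law of the iterated logarithm (LIL).

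The simplest later arguments that we know concern a variant of UCB whose bonus depends on the horizon in place of the current time. \citet{khamaru} prove a finite-time LIL, compare indices at the last pull of each arm, establish a linear lower bound on the pulls of the best arm, and then analyze a perturbed fixed-point equation. \citet[Appendix~C.1]{fan} combine last-pull comparisons for two arms with an error bound valid at every sample size. \citet{han} obtain non-asymptotic results for Gaussian rewards from a boundary-crossing estimate of iterated-logarithm type. These works also control the relative error for rarely pulled arms, which is more than the theorem considered here asks for.

For time-dependent bonuses, \citet{cl25} prove a central limit theorem for the number of pulls, assuming monotone gaps and variances with positive limits. \citet{cl26} bound the tails of the number of pulls by an index comparison and a union bound. That approach is close to ours, but it assumes an exploration function of order at least $\log t$, whereas canonical UCB uses $\sqrt{\rho\log t}$.

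\textbf{Contributions.} The role of the LIL and its substitutes is to make the noise negligible relative to the bonus at \emph{every} sample size. We observe that this is unnecessary. An arm that is far short of its share has such a large bonus that it can lose three quarters of it to noise and still be chosen. Accurate control is therefore needed only in one window $(b/16,b]$ of sample sizes, where one application of a maximal inequality provides it. The result is a finite-horizon bound (Lemma~\ref{lem}) from which the whole theorem follows by taking a limit.

The other ingredients are known. Examining the round in which an arm exceeds a fixed number of pulls is a standard device of regret analysis; see \citet{ams} and \citet[Theorem~7.1]{ls}. The union bound over sample sizes is as in \citet{auer}. The description of the limit by equal indices is due to \citet{kz} for two arms and to \citet{khamaru} for $K$ arms.

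\textbf{Organization of the paper.} \S\ref{sec:model} fixes the setting, \S\ref{sec:main} states and explains the results, and \S\ref{sec:end} concludes. Appendices~\ref{app:aux} and~\ref{app:main} contain the entire proof of the main theorem. Appendix~\ref{app:ext} proves the extensions.

\section{The model and notation}
\label{sec:model}

\textbf{Notation.} Limits are taken as $n\to\infty$, and $o,\omega,\mathcal{O},\sim$ have their usual meanings. Convergence in probability is written $\xrightarrow{p}$, and $Z_n=\mathcal{O}_p(r_n)$ means that $Z_n/r_n$ is tight.

\textbf{The model.} There are $K\ge2$ arms, with $K$ fixed. Successive pulls of arm~$i$ return i.i.d.\ rewards $X_{i,1},X_{i,2},\ldots$ in $[0,1]$ with mean $\mu_i$, independently across arms. The reward distributions may depend on the horizon $n$ in any way, and we suppress this dependence. Let $N_i(t)$ count the pulls of arm~$i$ in rounds $1,\ldots,t$, and set
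\[
S_i(m):=\sum_{l=1}^m (X_{i,l}-\mu_i),\qquad f(t):=\sqrt{\rho\log t},
\]
where $\rho>0$ is fixed. After $m$ pulls, arm~$i$ has empirical mean $\mu_i+S_i(m)/m$.

\begin{algorithm}[H]
\caption{Canonical UCB with exploration coefficient $\rho$.}
\label{alg}
\begin{algorithmic}[1]
\State Use rounds $1,\ldots,K$ to pull every arm once.
\For{$t=K,K+1,\ldots$}
\State In round $t+1$, pull any arm $i$ maximizing $\displaystyle \frac{1}{N_i(t)}\sum_{l=1}^{N_i(t)}X_{i,l}+\frac{f(t)}{\sqrt{N_i(t)}}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main results}
\label{sec:main}

\subsection{Asymptotics of arm-sampling rates}

\begin{theorem}[Sampling rates of two arms; Kalvit and Zeevi]
\label{thm:main}
Run Algorithm~\ref{alg} with $K=2$ and $\rho>1$. Let $i^*$ be an arm of largest mean, and let $\Delta:=|\mu_1-\mu_2|$.
\begin{enumerate}[(I)]
\item Large gap: $\Delta=\omega(\sqrt{(\log n)/n})$ implies $N_{i^*}(n)/n\xrightarrow{p}1$.
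\item Small gap: $\Delta=o(\sqrt{(\log n)/n})$ implies $N_{i^*}(n)/n\xrightarrow{p}1/2$.
\item Moderate gap: $\Delta\sim\sqrt{(\theta\log n)/n}$, with $\theta\ge0$ fixed, implies $N_{i^*}(n)/n\xrightarrow{p}\lambda^*_\rho(\theta)$, the unique root $\lambda$ of
\[
g(\lambda):=\frac1{\sqrt{1-\lambda}}-\frac1{\sqrt\lambda}=\sqrt{\frac\theta\rho}.
\]
This root increases with $\theta$, equals $1/2$ at $\theta=0$, and tends to $1$ as $\theta\to\infty$.
\end{enumerate}
\end{theorem}

All three parts come from the following bound, which holds for every $K$, $\rho$ and $n$.

\begin{lemma}[Probability of an uneven split]
\label{lem}
Let $i\ne j$ be arms, let $a\in\{1,\ldots,n\}$, and let $b\ge1$ be real. Suppose that
\[
\gamma:=\left(\mu_j+\frac{f(a)}{\sqrt b}\right)-\left(\mu_i+\frac{f(n)}{\sqrt a}\right)>0.
\]
Then, under Algorithm~\ref{alg},
\begin{equation}
\PP\big(N_i(n)>a,\ N_j(n)\le b\big)\le e^{-a\gamma^2/2}+e^{-b\gamma^2/512}+b\,a^{-9\rho/8}.
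\label{eq:bound}
\end{equation}
\end{lemma}

\textbf{Proof sketch.} Consider the round in which arm~$i$ receives pull number $a+1$, and suppose that arm~$j$ has $m\le b$ pulls at that point. Without noise, arm~$j$ would win this round by a margin of at least $\gamma$. If $m>b/16$, one of the two empirical means must be off by $\gamma/2$, which accounts for the first two terms of \eqref{eq:bound}. If $m\le b/16$, the bonus of arm~$j$ is at least four times the one used to define $\gamma$. Unless arm~$i$ is off by $\gamma/2$, noise must cancel three quarters of this bonus, which accounts for the third term.

For the theorem, take $a\approx xn$ and $b=n-a$, where $x$ exceeds the claimed share of arm~$i$. Then $\gamma$ is of order at least $\sqrt{(\log n)/n}$, and all three terms vanish. Details are in Appendix~\ref{app:main}. \hfill$\square$

\subsection{Beyond the two-armed limit}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. For $n\ge2$, define shares $x_1,\ldots,x_K>0$, depending on $n$, by equating the noiseless indices:
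\begin{equation}
\mu_k+\frac{f(n)}{\sqrt{nx_k}}=\ell\quad\text{for all }k,\qquad \sum_{k=1}^K x_k=1.
\label{eq:fluid}
\end{equation}
The solution exists and is unique, because $\sum_k f(n)^2/(n(\ell-\mu_k)^2)$ decreases strictly and continuously from $\infty$ to $0$ as $\ell$ ranges over $(\max_k\mu_k,\infty)$.

\begin{theorem}[Several arms, and the size of the fluctuations]
\label{thm:ext}
Run Algorithm~\ref{alg} with $\rho>1$.
\begin{enumerate}[(I)]
\item For any fixed $K$ and arbitrary gaps, $N_k(n)/n-x_k\xrightarrow{p}0$ for every arm~$k$.
\item If $K=2$ and $\Delta=\mathcal{O}(\sqrt{(\log n)/n})$, then $N_k(n)/n-x_k=\mathcal{O}_p(1/\sqrt{\log n})$.
\end{enumerate}
\end{theorem}

\textbf{Discussion.} By \eqref{eq:fluid}, optimal arms have equal shares, and an arm with gap $\Delta_k>0$ has $x_k\le\rho\log n/(n\Delta_k^2)$. So if every positive gap is $\omega(\sqrt{(\log n)/n})$, the optimal arms split the horizon evenly. \citet[Theorem~2]{kz} proved this for sufficiently large $\rho$ and conjectured it for all $\rho>1$. For the horizon-dependent bonus, the counterpart of part~(I) is due to \citet{khamaru}. The order in part~(II) matches the central limit theorem of \citet{cl25}, so it cannot be improved in general. Avoiding the LIL thus also removes a factor $\sqrt{\log\log n}$ from the error.

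\section{Concluding remarks and open problems}
\label{sec:end}

Lemma~\ref{lem} concerns one horizon at a time, so instances that change with $n$ require no additional argument. It also shows that a fixed deviation from the limit in Theorem~\ref{thm:main} has polynomially small probability. We have not optimized the constants, and the argument does not identify the best exponent. It would be interesting to find this exponent, and to see whether an equally short proof covers indices whose bonus depends on the observed rewards.

\appendix

\section{Auxiliary results}
\label{app:aux}

We use only the following inequality of \citet{hoeffding}.

\begin{fact}[Hoeffding's inequality, maximal form]
\label{fact}
Let $S$ be $S_i$ or $-S_i$ for some arm~$i$. For all real $k\ge1$ and $s\ge0$,
\[
\PP\Big(\max_{1\le m\le k}S(m)\ge s\Big)\le e^{-2s^2/k}.
\]
\end{fact}

\textbf{Proof.} The increments are independent, centered, and confined to an interval of length one, so $\mathbb{E}e^{uS(m)}\le e^{mu^2/8}$ by Hoeffding's lemma. For $u\ge0$, Doob's inequality for the submartingale $e^{uS(m)}$ bounds the probability by $e^{-us+ku^2/8}$. Take $u=4s/k$. \hfill$\square$

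\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Proof of Lemma~\ref{lem}}

Suppose that $N_i(n)>a$ and $N_j(n)\le b$. Let $t+1$ be the round of pull number $a+1$ of arm~$i$. Since $a\ge1$, this round is decided by the indices. We have $N_i(t)=a$, $a\le t\le n$, and $m:=N_j(t)\in[1,b]$. Arm~$i$ is chosen and $f(a)\le f(t)\le f(n)$, so
\[
\mu_i+\frac{S_i(a)}a+\frac{f(n)}{\sqrt a}\ \ge\ \mu_j+\frac{S_j(m)}m+\frac{f(a)}{\sqrt m}.
\]
By the definition of $\gamma$, either $S_i(a)/a\ge\gamma/2$ or
\begin{equation}
-\frac{S_j(m)}m\ \ge\ \frac\gamma2+f(a)\left(\frac1{\sqrt m}-\frac1{\sqrt b}\right).
\label{eq:key}
\end{equation}
Both terms on the right of \eqref{eq:key} are nonnegative. If $m>b/16$, keep the first. If $m\le b/16$, keep the second and use $1/\sqrt b\le1/(4\sqrt m)$. Hence one of the following events occurs:
\begin{enumerate}[(A)]
\item $S_i(a)\ge a\gamma/2$;
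\item $-S_j(m)\ge b\gamma/32$ for some $m\in[1,b]$;
\item $-S_j(m)\ge\frac34f(a)\sqrt m$ for some $m\in[1,b]$.
\end{enumerate}
By Fact~\ref{fact}, (A) has probability at most $e^{-a\gamma^2/2}$, and (B) has probability at most $e^{-b\gamma^2/512}$. For each fixed $m$, the inequality in (C) has probability at most $e^{-9f(a)^2/8}=a^{-9\rho/8}$, and there are at most $b$ values of $m$. Adding these bounds gives \eqref{eq:bound}. \hfill$\square$

\subsection{Passing to the limit}

With $g(0)=-\infty$ and $g(1)=\infty$, the function $g$ is a continuous increasing bijection from $[0,1]$ onto $[-\infty,\infty]$, and $g(1-x)=-g(x)$. This gives the stated properties of $\lambda^*_\rho(\theta)=g^{-1}(\sqrt{\theta/\rho})$.

Let $\{i,j\}=\{1,2\}$, and suppose that
\begin{equation}
\frac{(\mu_i-\mu_j)\sqrt n}{f(n)}\to g(\lambda)\quad\text{for some }\lambda\in[0,1].
\label{eq:hyp}
\end{equation}
For $i=i^*$, regimes (I), (II) and (III) give \eqref{eq:hyp} with $\lambda=1$, $1/2$ and $\lambda^*_\rho(\theta)$, respectively. It therefore suffices to show that \eqref{eq:hyp} implies $N_i(n)/n\xrightarrow{p}\lambda$.

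We claim that $\PP(N_i(n)>xn)\to0$ for every $x>\lambda$. This is trivial if $x\ge1$. Otherwise put $a=\lfloor xn\rfloor$ and $b=n-a$, so that $\{N_i(n)>xn\}$ is the event in \eqref{eq:bound}. Since $f(a)/f(n)\to1$,
\[
\frac{\gamma\sqrt n}{f(n)}=\frac{f(a)}{f(n)}\sqrt{\frac nb}-\sqrt{\frac na}-\frac{(\mu_i-\mu_j)\sqrt n}{f(n)}\ \longrightarrow\ g(x)-g(\lambda)\in(0,\infty].
\]
Thus $\gamma\sqrt n\to+\infty$. As $a$ and $b$ are of order $n$, the first two terms of \eqref{eq:bound} tend to zero. The third is $\mathcal{O}(n^{-1/8})$ because $\rho>1$. This proves the claim.

Condition \eqref{eq:hyp} also holds with $(j,i,1-\lambda)$ in place of $(i,j,\lambda)$. For $x<\lambda$, the claim therefore gives $\PP(N_i(n)<xn)=\PP(N_j(n)>(1-x)n)\to0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:ext}}
\label{app:ext}

The deviations $N_k(n)-nx_k$ sum to zero, so it is enough to bound each of them from above. Take an arm $i$ and $\epsilon>0$, and put $a=\lceil(x_i+\epsilon)n\rceil$. We bound $\PP(N_i(n)>a)$, and may assume that $a<n$.

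For $j\ne i$ and $b=nx_j$, equation \eqref{eq:fluid} gives
\begin{equation}
\gamma\sqrt n=f(n)\left(\frac1{\sqrt{x_i}}-\frac1{\sqrt{a/n}}\right)-\frac{f(n)-f(a)}{\sqrt{x_j}}
\ \ge\ \frac{\epsilon f(n)}2-\frac{\rho\log(n/a)}{f(n)\sqrt{x_j}}.
\label{eq:margin}
\end{equation}
Here we used that $-x^{-1/2}$ has derivative at least $1/2$ on $(0,1]$, and that $f(n)^2-f(a)^2=\rho\log(n/a)$.

\subsection{Proof of part (I)}

Keep $\epsilon$ fixed. If $N_i(n)>a$, some $j\ne i$ has $N_j(n)\le nx_j-\epsilon n/K$, and in particular $x_j\ge\epsilon/K$. Hence
\[
\PP(N_i(n)>a)\le\sum_{j\ne i:\ x_j\ge\epsilon/K}\PP\big(N_i(n)>a,\ N_j(n)\le nx_j\big).
\]
In each summand, $a$ and $b=nx_j$ lie in $[\epsilon n/K,n]$, and \eqref{eq:margin} gives $\gamma\sqrt n\ge\epsilon f(n)/2-o(1)$ uniformly in $j$. By Lemma~\ref{lem}, the sum tends to zero. \hfill$\square$

\subsection{Proof of part (II)}

Now $g(x_1)=(\mu_1-\mu_2)\sqrt n/f(n)$ is bounded, so $x_1,x_2\ge c$ for some constant $c>0$. Fix $z>0$, take $\epsilon=z/f(n)$, and let $j$ be the other arm. Then $a,b\in[cn,n]$, the event $N_i(n)>a$ forces $N_j(n)\le b$, and \eqref{eq:margin} gives $\gamma\sqrt n\ge z/2-o(1)$. By Lemma~\ref{lem},
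\[
\limsup_{n\to\infty}\PP\left(\frac{N_i(n)}n-x_i>\frac z{f(n)}+\frac1n\right)\le2e^{-cz^2/2048}.
\]
The right side tends to zero as $z\to\infty$. \hfill$\square$

\begin{remark}[Smaller values of $\rho$]
The hypothesis $\rho>1$ was used only for event (C). Applying Fact~\ref{fact} once to each block $2^r\le m<2^{r+1}$, with $k=2^{r+1}$ and $s=\frac34f(a)2^{r/2}$, bounds the probability of (C) by $(1+\log_2b)\,a^{-9\rho/16}$. With this extra step, Theorems~\ref{thm:main} and~\ref{thm:ext} hold for every $\rho>0$.
\end{remark}

\end{document}
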